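# A short proof of consistency for cumulative based divergences of point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Seth et al. extended the Kolmogorov–Smirnov (K-S) and Cramér–von-Mises (C-M) statistics to finite point processes by stratifying spike trains by their spike count. Their main result is that the plug-in estimators are strongly consistent. We give a short proof for arbitrary finite point processes, with the K-S supremum taken over all orthants and the C-M sums normalized by the sample sizes. The proof uses one countable partition and the strong law of large numbers, and invokes no Glivenko–Cantelli theorem. We also show that two statements of the original paper need correction. Restricting the K-S supremum to the observed spike trains can destroy consistency, and the C-M functional can vanish for distinct processes. We identify the limit of the restricted statistic, and show that the C-M functional does separate processes whose spike times have joint densities.

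## 1 Introduction

A *spike train* is a finite sequence of event times, and a *point process* is a probability law on spike trains. To compare two such laws without a model, Seth et al. [1] compare their cumulative distribution functions (CDFs) separately for each spike count and add the results. The main result of [1], its Theorems 2 and 4, is that the empirical versions of these K-S and C-M divergences converge to the population values.

The proof in [1] separates the error in the count probabilities from the error in the conditional CDFs, and cites the multivariate Glivenko–Cantelli theorem for the latter. That theorem carries the real difficulty, which is uniformity over orthants. A further argument, not given in [1], is needed to pass to the limit in the infinite sum over counts.

In this paper we handle uniformity and the infinite sum with a single inequality. We bin the spike times so that orthants cut through only a small amount of probability. The remaining error is that of an empirical distribution on a countable set, and it vanishes by dominated convergence. No assumption is made on atoms, moments, the number of spikes, or the observation window. The ingredients are classical and are credited in section 6.

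Three points in [1] affect what can be proved.

- Its equation (4) equates the supremum over all orthants with the maximum over orthants cornered at observed spike trains. These are different statistics. The proof in [1] concerns the first, and so does ours. The second is inconsistent in general.
- Its equation (9) omits the factors $1/N_P$ and $1/N_Q$ of the sample averages. We restore them, since the sum otherwise diverges whenever the C-M divergence is positive.
- Its Theorem 3, that the C-M functional vanishes only for equal laws, is false in general. We prove it for laws with densities. The consistency theorems do not depend on it.

Section 2 fixes the notation. Sections 3 and 4 treat the K-S and C-M divergences, with Theorems 1–4 numbered as in [1]. Section 5 gives the counterexamples and the limit of the restricted statistic. Section 6 discusses related work.

## 2 Basic setting

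Let $\Omega$ be the disjoint union of the strata $\Omega_n=\mathbb R^n$, $n\ge0$, each with its Borel sets. The stratum $\Omega_0$ is a single point, the empty spike train. A point process is a probability measure on $\Omega$. Spike times are usually listed in increasing order, but our theorems do not require this.

For $t\in\Omega_n$, define the *orthant*
$$C_t=\{x\in\Omega_n: x_i\le t_i\text{ for all } i\le n\}.$$
In particular, $C_t=\Omega_0$ when $n=0$. For a finite signed measure $\nu$ on $\Omega$, put
$$\|\nu\|=\sum_{n\ge0}\ \sup_{t\in\Omega_n}|\nu(C_t)|.$$
This quantity satisfies the triangle inequality and is at most the total variation $|\nu|(\Omega)$. The map $t\mapsto\nu(C_t)$ is continuous from above. It is therefore Borel, and the suprema can be taken over rational $t$, which settles all questions of measurability below.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $Y_1,Y_2,\dots$ be i.i.d. with law $Q$. Let $\hat P$ and $\hat Q$ be the empirical probability measures of the first $N_P$ and $N_Q$ observations. We write
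$$g(t)=P(C_t)-Q(C_t),\qquad \hat g(t)=\hat P(C_t)-\hat Q(C_t),\qquad \Delta=\|\hat P-P\|+\|\hat Q-Q\|.$$
The number $P(C_t)$ is the product $P(\Omega_n)F_P^{(n)}(t)$ of count probability and conditional CDF used in [1].

Limits are taken as $N_P,N_Q\to\infty$, at any relative rate. Convergence is *almost uniform* (a.u.) if, for every $\eta>0$, it is uniform outside an event of probability less than $\eta$. By Egorov's theorem, a sequence of random variables that converges almost surely (a.s.) also converges a.u.

## 3 Extended K-S divergence

In this notation, the K-S divergence of [1] and its estimator are
$$d_{KS}=\|P-Q\|,\qquad \hat d_{KS}=\|\hat P-\hat Q\|.$$

**Theorem 1** ($d_{KS}$ is a divergence). *For all point processes $P$ and $Q$, we have $0\le d_{KS}\le|P-Q|(\Omega)$, and $d_{KS}=0$ if and only if $P=Q$.*

*Proof.* The bounds were noted in section 2. The equality $d_{KS}=0$ says that $P$ and $Q$ agree on all orthants, and a finite Borel measure on $\mathbb R^n$ is determined by its CDF. $\square$

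**Theorem 2** (Consistency of the K-S estimator). *For all point processes $P$ and $Q$,*
$$|\hat d_{KS}-d_{KS}|\le\Delta\longrightarrow0\qquad\text{a.s. and a.u.}$$

*Proof.* The bound is the triangle inequality. By symmetry and Egorov's theorem, it suffices to show that $\|\hat P-P\|\to0$ a.s. Fix an integer $m\ge1$.

*The partition.* For each $n\geq 1$ with $P(\Omega_n)>0$ and each $i\le n$, let $F$ be the CDF of the $i$-th spike time given $\Omega_n$. Cut the line at the quantiles
$$s_k=\min\{s:F(s)\ge k/(mn)\},\qquad 0<k<mn.$$
The *bins* of coordinate $i$ are these single points and the open intervals that remain. Each open bin has conditional probability at most $1/(mn)$, because $F(s_k)\ge k/(mn)\ge F(s_k-)$. The *cells* of $\Omega_n$ are the products of one bin from each coordinate. Let $\Omega_0$ and each stratum of probability zero be a single cell. This partitions $\Omega$ into countably many nonrandom cells.

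*The inequality.* Say that $C_t$ *splits* a cell if it contains some but not all of it. A product of bins can be split only if, for some $i$, its $i$-th factor is the open bin containing $t_i$. By a union bound over $i$, the cells split by $C_t\subseteq\Omega_n$ have total probability at most $P(\Omega_n)/m$.

An unsplit cell $B$ contributes at most $|\hat P(B)-P(B)|$ to $|\hat P(C_t)-P(C_t)|$. A split cell contributes at most
$$\max\{\hat P(B),P(B)\}\le|\hat P(B)-P(B)|+P(B).$$
Sum over the cells of $\Omega_n$, take the supremum over $t$, and sum over $n$. This gives
$$\|\hat P-P\|\ \le\ \frac1m+\sum_B|\hat P(B)-P(B)|\ =\ \frac1m+2\sum_B\big(P(B)-\hat P(B)\big)^+,\tag{1}$$
where the equality holds because $\hat P$ and $P$ both have mass one.

*The limit.* By the strong law of large numbers, a.s. every term of the last series tends to zero. The terms are dominated by the summable numbers $P(B)$, so the series tends to zero as well. Thus $\limsup\|\hat P-P\|\le1/m$ a.s. for every $m$. $\square$

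## 4 Extended C-M divergence

Let $\mu=(P+Q)/2$ and $\hat\mu=(\hat P+\hat Q)/2$. The C-M functional of [1] and its normalized estimator are
$$d_{CM}=\int_\Omega g^2\,d\mu,\qquad 
\hat d_{CM}=\int_\Omega\hat g^2\,d\hat\mu=\frac1{2N_P}\sum_{j=1}^{N_P}\hat g(X_j)^2+\frac1{2N_Q}\sum_{j=1}^{N_Q}\hat g(Y_j)^2 .$$
Clearly $d_{CM}\ge0$, with equality when $P=Q$. The converse needs a hypothesis, because $d_{CM}=0$ says only that $g$ vanishes $\mu$-almost everywhere (see section 5.2).

**Theorem 3** ($d_{CM}$ is a divergence for laws with densities). *Suppose that the restrictions of $P$ and $Q$ to $\Omega_n$ have Lebesgue densities for every $n\ge1$. Then $d_{CM}=0$ if and only if $P=Q$.*

*Proof.* Let $d_{CM}=0$, so that $P$ and $Q$ give no mass to $\{g\ne0\}$. On $\Omega_0$ we have $g=P(\Omega_0)-Q(\Omega_0)$, so this forces $P(\Omega_0)=Q(\Omega_0)$.

Fix $n\ge1$ and let $h$ be the density of $P-Q$ on $\Omega_n$. Then $h=0$ Lebesgue-a.e. on $\{g\ne0\}$, and it remains to show the same on $\{g=0\}$. Put $G_0=h$ and
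$$G_k(t)=\int_{u_1\le t_1,\dots,u_k\le t_k}h(u_1,\dots,u_k,t_{k+1},\dots,t_n)\,du_1\cdots du_k,$$
so that $G_n=g$. For almost every choice of the other coordinates, $G_k$ is an indefinite integral of $G_{k-1}$ in $t_k$, and hence has derivative $G_{k-1}$ at almost every $t_k$. A function of one variable has only countably many isolated zeros. At any other zero, its derivative is zero if it exists. By Fubini's theorem, $G_{k-1}=0$ a.e. on $\{G_k=0\}$. Applying this for $k=n,\dots,1$ gives $h=0$ a.e. on $\{g=0\}$. $\square$

**Theorem 4** (Consistency of the C-M estimator). *For all point processes $P$ and $Q$, with or without densities, $\hat d_{CM}\to d_{CM}$ a.s. and a.u.*

*Proof.* Since $|g|,|\hat g|\le1$ and $|\hat g-g|\le\Delta$, we have $|\hat g^2-g^2|\le2\Delta$ everywhere. Hence
$$|\hat d_{CM}-d_{CM}|\le2\Delta+\frac12\left|\int g^2\,d(\hat P-P)\right|+\frac12\left|\int g^2\,d(\hat Q-Q)\right|.$$
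The first term tends to zero by Theorem 2. The other two tend to zero by the strong law for the fixed bounded function $g^2$, and do so a.u. by Egorov's theorem. $\square$

## 5 Further results and counterexamples

### 5.1 Searching only at the observations

The second line of equation (4) in [1] is the statistic
$$\tilde d_{KS}=\sum_{n\ge0}\max\big\{|\hat g(x)|:x\in\Omega_n\text{ is an observed spike train}\big\},$$
where an empty maximum is zero. In two or more dimensions, the supremum of $|\hat g|$ need not be attained at an observation. Jacobs, Namjoo and Phillips [2] point this out, and show that a related restricted search is unstable. Theorem 2 gives the exact limit of $\tilde d_{KS}$.

**Proposition 5.** *Let $P$ and $Q$ be any point processes. Let $e_n$ be the $\mu$-essential supremum of $|g|$ on $\Omega_n$, with $e_n=0$ if $\mu(\Omega_n)=0$. Then $\tilde d_{KS}\to\sum_n e_n$ a.s.*

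*Proof.* Replacing $\hat g$ by $g$ changes $\tilde d_{KS}$ by at most $\Delta$. After this replacement, the $n$-th maximum is a.s. at most $e_n$. It converges a.s. to $e_n$, because for each rational $0\le r<e_n$ the set $\{x\in\Omega_n:|g(x)|>r\}$ has positive $P$- or $Q$-probability and so eventually contains an observation. Since $e_n\le P(\Omega_n)+Q(\Omega_n)$, dominated convergence applies to the sum. $\square$

Thus $\tilde d_{KS}$ is consistent for $d_{KS}$ exactly when $e_n=\sup_{\Omega_n}|g|$ for every $n$.

### 5.2 Two spikes with a fixed sum

Let $P$ and $Q$ be the laws of the spike train $(s,1-s)$, with $s$ uniform on $(0,\frac14)$ under $P$ and on $(\frac14,\frac12)$ under $Q$. An orthant cornered on the line $x_1+x_2=1$ meets that line only at its corner, which has probability zero. So $g=0$ on the line, whereas $g(\frac14,1)=1$. Consequently
$$d_{KS}=1,\qquad d_{CM}=0,\qquad \tilde d_{KS}\to0\ \text{ a.s.}$$
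This refutes Theorem 3 of [1], whose square-integrability hypothesis holds because CDFs are bounded. It also shows that $\tilde d_{KS}$ is inconsistent in general.

### 5.3 Two jittered spikes

Densities alone do not make $\tilde d_{KS}$ consistent. Take four squares of side $\frac12$ in $\Omega_2$, with lower left corners $(1,8)$, $(2,7)$, $(3,6)$ and $(4,5)$. Let $P$ be uniform on the union of the first two and $Q$ uniform on the union of the last two. An orthant cornered in one square misses the other three, so $e_2\le\frac12$. However, $d_{KS}=g(\frac52,\frac{17}2)=1$.

## 6 Conclusion

The K-S and normalized C-M plug-in estimators are consistent for all finite point processes, and both facts follow from inequality (1). Independence entered the proofs of Theorems 2 and 4 only through the strong law for countably many fixed bounded functions. By Birkhoff's ergodic theorem, the same proofs therefore cover any two stationary ergodic sequences of trials, however they depend on each other.

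The closest earlier arguments are the bracketing proofs of the Glivenko–Cantelli theorem, which go back to Blum [3] and DeHardt [4]. Controlling the mass of the cells split by a set is the method of Billingsley and Topsøe [5], and it also appears in Adams and Nobel [6]. Quantile grids are standard, and the last step in the proof of Theorem 2 is Scheffé's argument [7]. We claim no new principle for uniform laws of large numbers. The simplification comes from using one countable partition of the whole spike train space. This removes the need for upper and lower brackets, empirical conditional CDFs with random sample sizes, truncation of the spike count, and a separate treatment of atoms. An alternative is to apply the Vapnik–Chervonenkis bound for orthants [2] in each stratum and then control the tail of the counts. That route gives rates within each stratum, which we do not pursue, but it rests on a much deeper theorem.

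The proof of Theorem 3 iterates the standard fact that a derivative vanishes almost everywhere on a level set. The contrast between Theorem 3 and section 5.2 parallels the known behavior of Hoeffding's independence functional [8], which characterizes independence for laws with continuous densities but can vanish for a dependent law on an antidiagonal.
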